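# Solving continuous drifting games in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund and Opper described the small-step limit of a drifting game by a nonlinear heat equation, and solved examples in one and two dimensions. We give a randomized algorithm that solves this equation at a given point of $\mathbb R^d$, to accuracy $\epsilon$, in $(e^{R^2}d/\epsilon)^{O(1)}$ operations. Here $R\ge1$ bounds the Euclidean length of the drift, and the loss is any measurable function bounded by 1. An evaluation of the loss, or a projection onto the set of drifts, counts as one operation. The same bound holds for every semilinear heat equation with data bounded by 1 and a nonlinearity that is $R$-Lipschitz in the Euclidean norm, given access to smoothed versions of the nonlinearity. The exponential dependence on $R^2$ is necessary. As an application, in the small-step regime the boosting game with $k$ labels can be played nearly optimally in time polynomial in $k$.

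## 1 Introduction

In [13], Schapire generalizes Freund's boost-by-majority algorithm [3] to a family of "drifting games" and gives a recursion for the min-max strategy. In [4], Freund and Opper let the steps become small and obtain an equation of the form

$$\frac{\partial\psi}{\partial r}=\frac12\nabla^2\psi-\delta\|\nabla\psi\|_p ,\qquad \psi_0=L. \tag{1}$$

Here $L$ is the final loss and $r$ is the time that remains. The gradient of $\psi$ gives the weights of the optimal boosting algorithm.

This is a general method for designing boosting algorithms, but it requires solving (1). A problem with $k$ labels has dimension $d=k-1$, and the cost of a mesh is exponential in $d$. Freund and Opper point out the expense of the calculation and carry it out for $k=3$.

In this paper we show that the dimension costs only a polynomial factor when the drift has bounded Euclidean length. The result holds for a general nonlinearity $f(r,x,\psi,\nabla\psi)$, with bounded data, that is Lipschitz in $(\psi,\nabla\psi)$ for the Euclidean norm. This is the standard Lipschitz condition in the theory of backward stochastic differential equations [12]. The algorithm needs access to smoothed versions of $f$, which for (1) amounts to projecting onto a convex set. The earlier polynomial bounds known to us use a much stronger Lipschitz condition, which (1) violates for every $p$.

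We draw two conclusions. First, for fixed $\delta>0$, polynomially many evaluations of a general bounded loss suffice to solve (1) if and only if $p\ge2$. Second, consider the $k$-label game of [4] with $T$ rounds and edge $\delta$. If $T\ge(k/\epsilon)^C$ and $k\delta^2T\le6\ln(k/\epsilon)$, a polynomial-time booster comes within $\epsilon$ of the min-max training error. Our exponents are large, and we do not claim that the algorithm is practical.

Section 2 reviews the game and earlier work. Section 3 states the main theorem. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 returns to the discrete game and to boosting, and Section 7 gives the lower bound.

## 2 Background

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^d$, and $P_hg(x)=\mathbf E\,g(x+\sqrt hG)$. We put $\hat h=\min(h,1)$. The letter $C$ denotes absolute constants.

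### 2.1 The drifting game

The step set $\{z_0,\dots,z_d\}$ is *normal* in the sense of [4]: it spans $\mathbb R^d$ and sums to zero. After a linear change of coordinates, $\frac1{d+1}\sum_j z_jz_j^{\top}=I$. Then $|z_j|^2=d$, and $z_i\cdot z_j=-1$ for $i\ne j$. We allow an arbitrary norm $\|\cdot\|$ and absorb $\delta$ into it. Let $U$ be its dual unit ball, and let $R\ge1$ satisfy $\|w\|\le R|w|$ for all $w$.

There are $m$ sheep, which start at the origin, and $T$ rounds. Put $\Delta=1/T$. In each round the shepherd announces vectors $w_1,\dots,w_m$. The adversary answers with steps $\zeta_i\in\{z_0,\dots,z_d\}$ such that

$$\sum_i w_i\cdot\zeta_i\ge\sqrt\Delta\sum_i\|w_i\|, \tag{2}$$

and sheep $i$ moves by $\sqrt\Delta\,\zeta_i$. At the end the shepherd pays the average of $L$ over the flock.

### 2.2 The potential

Given a function $g$ and a location $x$, put $g_j=g(x+\sqrt\Delta z_j)$. Let $\bar g$ be the mean of these numbers and let $g'=\frac{1}{(d+1)\sqrt\Delta}\sum_jg_jz_j$ be their slope. Then $g_j=\bar g+\sqrt\Delta\,g'\cdot z_j$. Define

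$$\mathcal Bg(x)=\bar g-\Delta\|g'\|=\min_{u\in U}\sum_jp_j(u)g_j,\qquad p_j(u)=\frac{1+\sqrt\Delta\,u\cdot z_j}{d+1}. \tag{3}$$

When $T\ge dR^2$ the $p_j(u)$ are probabilities, and (3) is Schapire's recursion in the form found in [4].

The number $\Phi=\mathcal B^TL(0)$ is the min-max loss for an infinitely divisible flock. Indeed, the weights $w=-g'$ make the new average of $g$ at most the old average of $\mathcal Bg$. Conversely, the adversary can split each sheep according to $p(u)$, where $u\in U$ satisfies $u\cdot w=\|w\|$, and this forces the opposite inequality.

### 2.3 Why is high dimension difficult?

Direct use of (3) requires a table with at least $\binom{T+d}{d}$ entries. Explicit continuous potentials are known in dimension one [4, 14]. Mukherjee and Schapire [10] compute multiclass potentials efficiently for weak learning conditions that fix the drift in advance. In (3) the best drift depends on the unknown solution.

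Neural network methods for such equations [7] do not come with a bound on the running time. The closest rigorous work is the multilevel Picard method [2], which builds on multilevel Monte Carlo [5, 8]. Hutzenthaler, Jentzen and Kruse [9] prove a polynomial bound for nonlinearities that depend on the gradient; see also [11]. They allow unbounded data, and their exponent of $1/\epsilon$ is much better than ours. However, they require the *sum* of the Lipschitz constants in the $d$ coordinates of the gradient to be bounded independently of $d$. For (1) this sum is $\delta d$.

The difficulty comes from the estimator

$$\nabla P_hg(x)=\mathbf E\big[g(x+\sqrt hG)\,G\big]/\sqrt h . \tag{4}$$

Its mean has length at most $\sup|g|/\sqrt h$, but a single sample is about $\sqrt d$ times longer. Each Picard iteration therefore multiplies the work by $d$, and the number of iterations grows as $\epsilon$ decreases. We need a gradient estimator that can be nested without paying this factor repeatedly.

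## 3 The main theorem

Write $D\psi=(\psi,\nabla\psi)\in\mathbb R^{1+d}$. We consider the equation $\partial_r\psi=\frac12\nabla^2\psi+f(r,x,D\psi)$, $\psi_0=L$, in its integral form

$$\psi_r=P_rL+\int_0^rP_{r-s}\big[f(s,\cdot,D\psi_s)\big]\,ds,\qquad 0<r\le1. \tag{5}$$

We assume that $L$ and $f$ are measurable, that $|L|\le1$ and $|f(r,x,0)|\le1$, and that $f(r,x,y)$ is $R$-Lipschitz in $y$, with $R\ge1$. There is then a unique solution for which $\sqrt r\,|D\psi_r|$ is bounded (Section 4.1).

A *smoothing* of $f$ is a measurable family $f_\mu$, $\mu>0$, such that

$$|f_\mu-f|\le R\mu,\qquad|\nabla_yf_\mu|\le R,\qquad\nabla_yf_\mu\text{ is }(R/\mu)\text{-Lipschitz in }y. \tag{6}$$

An *operation* is an elementary operation on real numbers, a draw of a Gaussian or exponential variable, an evaluation of $L$, or an evaluation of $f_\mu$ and $\nabla_yf_\mu$.

**Theorem 1** *Under these assumptions there is a randomized algorithm that, given $x\in\mathbb R^d$ and $0<\epsilon\le r\le1$, estimates $D\psi_r(x)$ with root mean square Euclidean error at most $\epsilon$. It uses at most $(e^{R^2}d/\epsilon)^C$ operations.*

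We first explain what access to a smoothing means. Consider a control problem with drift $u$ in a closed convex set $U\subset\{|u|\le R\}$, and a running cost $c$ that is continuous and convex in $u$, with $|c|\le1$. The nonlinearity is $f=\min_{u\in U}\{u\cdot\nabla\psi+c(r,x,u)\}$. Adding $\mu|u|^2/(2R)$ inside the minimum gives a smoothing, whose gradient is the minimizer.

The drifting game is the case $c=0$. There the minimizer is the projection of $-R\nabla\psi/\mu$ onto $U$, which is explicit for the Euclidean norm. For a general Lipschitz $f$, the Lasry–Lions regularization [1] provides a smoothing, but it need not be cheap to evaluate.

## 4 The algorithm

Three ideas replace (4).

1. We differentiate $f(D\psi)$ by the chain rule. This calls for the transposed Jacobian of $\nabla\psi$ applied to a vector $u$. That Jacobian is symmetric, so we may instead differentiate $\nabla\psi$ in the direction $u$. The vector $G$ in (4) is then replaced by the scalar $G\cdot u$, whose variance does not depend on $d$.
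2. The chain rule loses the small size of the differences between successive iterates. We recover it by averaging over a branching Brownian path. Giles and Haji-Ali [6] use branching in a similar spirit for discontinuous payoffs.
3. To keep the branching affordable, expensive corrections are computed near the root and shared by all descendants. Only cheap terms are recomputed near the leaves.

### 4.1 Preparation

For any random vector $X$, Bessel's inequality applied to each coordinate gives

$$\big|\mathbf E[XG^\top]\big|\le\|X\|_{L^2}. \tag{7}$$

Let $g$ be a bounded vector or matrix field and let $\partial g$ denote its Jacobian. Define the seminorm

$$\operatorname{osc}_\tau g=\sup_x\big\|g(x+\sqrt\tau G)-P_\tau g(x)\big\|_{L^2}.$$

Then

$$|\partial P_hg|\le\frac{\sup|g|}{\sqrt h},\qquad\operatorname{osc}_\tau(P_hg)\le\Big(\frac\tau h\Big)^{\beta}\sup|g|\quad(0\le\beta\le\tfrac12). \tag{8}$$

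The first bound follows from (4) and (7). The second is trivial for $\beta=0$. For $\beta=1/2$ it follows from the first bound and the Gaussian Poincaré inequality. These two cases imply the others.

Let $\gamma<1$ be a small absolute constant, fixed in Section 5, and put $S=(R/\gamma)^2$. Until it is fixed, no constant $C$ depends on $\gamma$. Replace $\psi_r(x)$ by $\psi_{r/S}(x/\sqrt S)$. Writing $y=(y^0,y')\in\mathbb R\times\mathbb R^d$, the new nonlinearity is $f(r/S,x/\sqrt S,y^0,\sqrt S\,y')/S$. Time now runs up to $S$, the nonlinearity is $\gamma$-Lipschitz, and $|f(r,x,0)|\le\gamma$. Rescaling $f_{\mu\sqrt S}$ in the same way gives (6) with $\gamma$ in place of $R$.

Apply $D$ to (5). This gives a fixed point equation for $Y=D\psi$, which we consider in the norm $\sup_{r,x}e^{-r}\hat r^{1/2}|Y_r(x)|$. By (8), $|DP_hg|\le2\hat h^{-1/2}\sup|g|$. Also,

$$\int_0^r\hat h^{-1/2}e^{-h}\min(r-h,1)^{-1/2}\,dh\le C .$$

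The fixed point map therefore has Lipschitz constant $C\gamma\le1/2$. So the solution exists, is unique, and has norm at most $C$.

Next fix $0<a\le1/2$ and set $f=0$ at times below $a$. At the old solution this changes the fixed point map, in norm, by at most

$$C\sup_r\ \hat r^{1/2}\int_0^{\min(a,r)}\min(r-s,1)^{-1/2}s^{-1/2}\,ds\le C\sqrt a .$$

Hence it changes the solution by at most $C\sqrt a$ in norm. From now on $Y$ is the modified solution. For $a\le r\le S$ it satisfies

$$Y_r=DP_rL+\int_0^{r-a}DP_hf^*_{r-h}\,dh,\qquad f^*_s(x)=f(s,x,Y_s(x)). \tag{9}$$

The target accuracy at level $n$ is

$$\eta_n(r)=K2^{-n}e^r,\qquad K=C\sqrt d/a .$$

We take the constant in $K$ so large that $\eta_0(r)$ bounds each of $1$, $|Y_r|$ and $|Y_r-DP_rL|$, and that $K^2\ge(1+2d/a)(1+\sqrt{2/a})$.

### 4.2 The samplers

We define random vectors $V_n(r,x)=(V_n^0,V_n')\in\mathbb R^{1+d}$, for $a\le r\le S$, whose means add up to $Y_r(x)$. Each sampler first draws a variance $v$, whose law does not depend on $x$. It then draws an *anchor* $x+\sqrt vG$, and makes no further use of $x$. Every call uses fresh randomness.

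**Level zero.** Take $v=r/2$ and let $X$ be the anchor. With a new Gaussian $G$, return $V_0=L(X+\sqrt vG)\,(1,G/\sqrt v)$. The mean is $DP_rL(x)$.

**A trial of order $n$.** The data are a time $s\ge a$, a lag $h>0$ and a point $X_{-1}$. Put

$$\tau_{-1}=h/2,\qquad\tau_j=\hat h\,2^{-16(j+1)},\qquad N_j=2^{7(j+1)}\qquad(j\ge0).$$

Run a Brownian motion from $X_{-1}$ for time $h/2$. Let $X_j$ be its position when time $\tau_j$ remains, and let $X_\infty$ be its endpoint. For $0\le j\le n$ and $0\le i\le N_j$, draw independently the *samples of depth $j$*,

$$V_{j,i}=V_{n-j}\big(s,\ X_j+\sqrt{\tau_j}\,G_{j,i}\big).$$

With $\mu=\eta_n(s)$, compute

$$\widehat Y=\sum_{j=0}^n\frac1{N_j}\sum_{i=1}^{N_j}V_{j,i},\qquad F=f_\mu(s,X_\infty,\widehat Y),\qquad u=(u^0,u')=\nabla_yf_\mu(s,X_\infty,\widehat Y),$$

and

$$\xi=F\,\frac{X_\infty-X_n}{\tau_n}+\sum_{j=0}^nV'_{j,0}\Big(u^0+\frac{G_{j,0}\cdot u'}{\sqrt{\tau_j}}\Big). \tag{10}$$

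The result of the trial is $(F,\xi)$. The samples with $i=0$ are not used in $\widehat Y$. A trial of order $-1$ has result zero.

**Level $n+1$.** Let $h$ be the fourth power of a standard exponential variable. Its density is $\rho(h)=\frac14h^{-3/4}e^{-h^{1/4}}$. Take $v=h/2$ and let $X_{-1}$ be the anchor. If $h>r-a$, return zero. Otherwise put $s=r-h$ and build the following tree.

- The root has depth $-1$ and holds $X_{-1}$. The leaves have depth $n$.
- A node of depth less than $n-1$ has $2^{19}$ children. A node of depth $n-1$ has $2^{19}d$ children.
- A node of depth $j\ge0$ holds a point $X_j$, obtained by continuing its parent's Brownian path independently of its siblings. It also holds the samples of depth $j$ for a trial of order $n$ and, if $j<n$, independent samples for a trial of order $n-1$.
- Each leaf also draws an endpoint $X_\infty$.

Every leaf thus determines a trial $(F,\xi)$ of order $n$ and a trial $(\tilde F,\tilde\xi)$ of order $n-1$ on the same Brownian path. Return

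$$V_{n+1}(r,x)=\frac1{\rho(h)}\times\text{the average over the leaves of }(F-\tilde F,\ \xi-\tilde\xi).$$

## 5 Analysis of the algorithm

Let $b_n(r,x)=\mathbf EV_n(r,x)$ and $M_n=b_0+\dots+b_n$. These fields need not be of the form $D\varphi$, so the symmetry on which (10) relies is only approximate. For a smooth field $b=(b^0,b')$ we measure the defect by the matrix $\mathcal Ab$ defined by

$$(\mathcal Ab)\,u=(\partial b)^\top u-u^0b'-(\partial b')\,u'.$$

The operator $\mathcal A$ commutes with $P_h$, and $\mathcal AD\varphi=0$. By (8), $|\mathcal AP_hb|\le C\hat h^{-1/2}\sup|b|$.

**Proposition 2** *If $\gamma$ is a sufficiently small absolute constant, the following hold for all $n\ge0$ and $a\le r\le S$, with $\eta_n=\eta_n(r)$.*

*(a) Given $v$ and the anchor, the second moment of $V_n$ is at most a number $\sigma(v)^2$ that does not depend on the anchor, and $\mathbf E[\sigma(v)^2(1+v^{-1/2})]\le\eta_n^2$.*

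*(b) $\sup_x|M_n-Y_r|\le\eta_n$.*

*(c) There is a matrix field $A_n$ such that, for every $\tau>0$,*

$$\mathcal AP_\tau M_n=P_\tau A_n,\qquad\sup|A_n|\le\eta_n,\qquad\operatorname{osc}_\tau A_n\le\tau^{1/8}\eta_n.$$

For $n=0$ this follows from the choice of $K$, with $A_0=0$. We also put $A_{-1}=0$. Assume the proposition at levels $0,\dots,n$. The next two lemmas concern a trial of order $n$, and in them all fields and all $\eta_j$ are taken at time $s$.

**Lemma 3** $\|F-f_s^*(X_\infty)\|_{L^2}\le3\gamma\eta_n$.

**Proof:** By (a), each $b_j$ is a mixture over $v$ of fields $P_vg_v$ with $|g_v|\le\sigma(v)$. So (8) and the Cauchy–Schwarz inequality give

$$\operatorname{osc}_\tau b_j\le\tau^{1/4}\,\mathbf E[\sigma(v)v^{-1/4}]\le\tau^{1/4}\eta_j,\qquad|\partial P_\tau b_j|\le\mathbf E\frac{\sigma(v)}{\sqrt{\tau+v}}\le\tau^{-1/4}\eta_j. \tag{11}$$

The average of the samples of depth $j$ is within $\eta_{n-j}/\sqrt{N_j}$, in $L^2$, of its conditional mean $P_{\tau_j}b_{n-j}(X_j)$. By (11), that mean is within $\tau_j^{1/4}\eta_{n-j}$ of $b_{n-j}(X_\infty)$. Adding over $j$ and using (b),

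$$\|\widehat Y-Y_s(X_\infty)\|_{L^2}\le\eta_n+\eta_n\sum_{j\ge0}2^j\big(N_j^{-1/2}+\tau_j^{1/4}\big)\le2\eta_n .$$

The lemma follows because $f$ is $\gamma$-Lipschitz and $|f_\mu-f|\le\gamma\eta_n$. ∎

Let $\mathcal F_j$ be generated by $X_{-1},\dots,X_j$ and by the randomness in the samples of depth at most $j$. Let $\xi^{>j}$ be (10) with the terms of depth $0,\dots,j$ removed from the sum. Put

$$\Theta_j=\frac{X_{j+1}-X_j}{\tau_j-\tau_{j+1}}.$$

The next lemma is the central step. It says that at every scale the chain rule estimator has nearly the same conditional mean as an estimator of type (4).

**Lemma 4** *For $-1\le j\le n$,*

$$\big\|\mathbf E[\xi^{>j}-F\Theta_j\mid\mathcal F_j]\big\|_{L^2}\le C\gamma\,2^j\,\hat h^{-1/4}\eta_n .$$

**Proof:** Write $\mathbf E_j$ for expectation given $\mathcal F_j$, and fix a unit vector $\theta$. Translate by $t\theta$ the endpoint $X_\infty$ and the anchors of all samples $V_{\ell,i}$ with $\ell>j$ and $i\ge1$. We differentiate the resulting expectation of $F$ at $t=0$ in two ways.

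One way to produce the translation is to shift the mean of the increment $X_{j+1}-X_j$. This gives the derivative $\mathbf E_j[F\Theta_j]\cdot\theta$.

Alternatively, condition on $X_0,\dots,X_n$ and on the variances $v_{\ell,i}$. The endpoint and the anchors are then independent Gaussians, and we can shift each of their means. The anchor $Q_{\ell,i}$ has mean $X_\ell$ and covariance $(\tau_\ell+v_{\ell,i})I$. Therefore

$$\mathbf E_j[F\Theta_j]\cdot\theta=\mathbf E_j\Big[F\,\frac{X_\infty-X_n}{\tau_n}\Big]\cdot\theta+\sum_{\ell=j+1}^n\sum_{i=1}^{N_\ell}\mathbf E_j[F\chi_{\ell,i}],\qquad\chi_{\ell,i}=\frac{(Q_{\ell,i}-X_\ell)\cdot\theta}{\tau_\ell+v_{\ell,i}}. \tag{12}$$

Both differentiations are justified because $F$ is square integrable and all the variances are bounded away from zero.

Consider one term of the double sum. Abbreviate $V=V_{\ell,i}$, $\chi=\chi_{\ell,i}$ and $N=N_\ell$. Let $F^\circ$ and $u^\circ$ be the values of $F$ and $u$ when $V$ is replaced by zero. By (6),

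$$\Big|F-F^\circ-\frac{u^\circ\cdot V}N\Big|\le\frac{\gamma|V|^2}{2\eta_nN^2},\qquad|u-u^\circ|\le\frac{\gamma|V|}{\eta_nN}.$$

Given the path, $(V,\chi)$ is independent of all the other samples, and hence of $(F^\circ,u^\circ)$. Under the same conditioning,

$$\mathbf E\chi=0,\qquad\mathbf E[V\chi]=J_\ell\,\theta,\quad\text{where }J_\ell=\partial P_{\tau_\ell}b_{n-\ell}(X_\ell).$$

By (a), $\mathbf E[|V|^2|\chi|]\le\eta_{n-\ell}^2$ and $\mathbf E|V|\le\eta_{n-\ell}$. By (11), $|J_\ell|\le\tau_\ell^{-1/4}\eta_{n-\ell}$. Hence

$$\Big|\mathbf E_j[F\chi]-\frac1N\mathbf E_j[u\cdot J_\ell\theta]\Big|\le\frac{2\gamma\,\eta_{n-\ell}^2\,\tau_\ell^{-1/4}}{\eta_nN^2}.$$

The sum of these errors over $i$ and $\ell$ is at most $2\gamma\eta_n\sum_\ell4^\ell\tau_\ell^{-1/4}/N_\ell\le\gamma\eta_n\hat h^{-1/4}$. Since $\theta$ was arbitrary,

$$\Big|\mathbf E_j\Big[F\Theta_j-F\,\frac{X_\infty-X_n}{\tau_n}-\sum_{\ell>j}J_\ell^\top u\Big]\Big|\le\gamma\eta_n\hat h^{-1/4}. \tag{13}$$

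It remains to compare $J_\ell^\top u$ with the term of depth $\ell$ in (10). Given the path and $u$, the mean of that term is, by (4) and (c),

$$J_\ell^\top u-\big(\mathcal AP_{\tau_\ell}b_{n-\ell}\big)(X_\ell)\,u=J_\ell^\top u-P_{\tau_\ell}(A_{n-\ell}-A_{n-\ell-1})(X_\ell)\,u .$$

Replace the last matrix by $(A_{n-\ell}-A_{n-\ell-1})(X_\infty)$. By (c), the total $L^2$ error of these replacements is at most $3\sum_\ell\tau_\ell^{1/8}\eta_{n-\ell}\le2\eta_n$. The sum over $\ell>j$ now telescopes to $A_{n-j-1}(X_\infty)$, whose norm is at most $2^{j+1}\eta_n$. Since $|u|\le\gamma$, this and (13) prove the lemma. ∎

Both lemmas also apply to a trial of order $n-1$. For order $-1$, Lemma 4 is trivial and Lemma 3 is replaced by $|f_s^*|\le2\gamma\eta_0$.

**Proof of Proposition 2:** We establish the three statements at level $n+1$. Note that $\eta_n(s)=e^{-h}\eta_n(r)$ when $s=r-h$.

*Statement (a).* Fix $h$ and $X_{-1}$, and consider the two trials of one leaf. Enlarge $\mathcal F_j$ to include the samples of both. This does not affect Lemma 4, because the added samples are independent of everything else given $X_0,\dots,X_j$. By Lemma 3,

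$$\|F-\tilde F\|_{L^2}\le C\gamma\eta_n(s). \tag{14}$$

Let $\zeta=\xi-\tilde\xi$ and $-1\le j<n$. Split $\mathbf E[\zeta\mid\mathcal F_j]$ into three parts.

- The first comes from the terms of depth $\ell\le j$ in (10). Given the path, $u$ is independent of $(V_{\ell,0},G_{\ell,0})$. So each such term, in either trial, has $L^2$ norm at most $2\gamma\eta_{n-\ell}(s)/\sqrt{\tau_\ell}$.
- The second is $\mathbf E[(F-\tilde F)\Theta_j\mid\mathcal F_j]$. By the conditional form of (7) and by (14), its $L^2$ norm is at most $C\gamma\eta_n(s)/\sqrt{\tau_j}$.
- The third consists of the two errors in Lemma 4.

None of these bounds involves $d$. Together they give

$$\big\|\mathbf E[\zeta\mid\mathcal F_j]\big\|_{L^2}\le C\gamma\,2^{9j}\,\hat h^{-1/2}\eta_n(s),\qquad-1\le j<n. \tag{15}$$

At the leaves we use a crude bound. We have $|F|\le\gamma(1+\mu+|\widehat Y|)$ and $\|\widehat Y\|_{L^2}\le2\eta_0(s)$, and $\widehat Y$ is independent of $X_\infty-X_n$. So the first term of (10) has $L^2$ norm at most $C\gamma\eta_0(s)\sqrt{d/\tau_n}$. The same argument applies to $\tilde\xi$, and the other terms were bounded above. Thus

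$$\|\zeta\|_{L^2}\le C\gamma\sqrt d\;2^{9n}\,\hat h^{-1/2}\eta_n(s). \tag{16}$$

Attach to each node the conditional mean of $\zeta$ given that node and its ancestors. The average over the leaves equals $\mathbf E\zeta$ plus, for each depth, the average of the increments from parent to child. Increments at distinct nodes are orthogonal, since each has mean zero given everything outside its own subtree.

There are $2^{19(j+1)}$ nodes at depth $j<n$, and $2^{19(n+1)}d$ leaves. By (15) and (16), the average of $\zeta$ has second moment at most

$$C\gamma^2\hat h^{-1}\eta_n(s)^2\Big(1+\sum_{j\ge0}2^{18j-19(j+1)}\Big).$$

In view of (14), we may take $\sigma(h/2)^2=C\gamma^2\eta_n(r)^2e^{-2h}/(\hat h\rho(h)^2)$. Then

$$\mathbf E[\sigma(v)^2(1+v^{-1/2})]\le C\gamma^2\eta_n(r)^2\int_0^\infty\frac{e^{-2h}\,dh}{\hat h^{3/2}\rho(h)}\le C\gamma^2\eta_n(r)^2 .$$

The integral converges because its integrand is of order $h^{-3/4}$ near zero.

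*Statement (b).* Consider a trial of order $n$ with lag $h$ and time $r-h$. Let $\Psi_h$ be the mean of $F$ as a function of $X_{-1}$. Then $\nabla\Psi_h=\mathbf E[F\Theta_{-1}]$. By Lemma 4 with $j=-1$, the mean of $(F,\xi)$ is $D\Psi_h+q_h$, where

$$|q_h|\le C\gamma\eta_n(r)\,e^{-h}\hat h^{-1/4}.$$

The means of the trials telescope in $b_1+\dots+b_{n+1}$, so

$$M_{n+1}=DP_rL+\int_0^{r-a}\big(DP_{h/2}\Psi_h+P_{h/2}\,q_h\big)\,dh. \tag{17}$$

Lemma 3 gives $|\Psi_h-P_{h/2}f^*_{r-h}|\le3\gamma\eta_n(r)e^{-h}$. Subtracting (9) from (17),

$$|M_{n+1}-Y_r|\le C\gamma\eta_n(r)\int_0^\infty e^{-h}\hat h^{-1/2}\,dh\le C\gamma\eta_n(r).$$

*Statement (c).* By (17) and $\mathcal AD=0$, we can take $A_{n+1}=\int_0^{r-a}P_{h/4}\,\mathcal AP_{h/4}\,q_h\,dh$. From (8), with $\beta=0$ and $\beta=1/8$,

$$\sup|A_{n+1}|\le C\gamma\eta_n(r)\int_0^\infty e^{-h}\hat h^{-3/4}dh,\qquad\operatorname{osc}_\tau A_{n+1}\le C\gamma\eta_n(r)\,\tau^{1/8}\int_0^\infty e^{-h}\hat h^{-7/8}dh .$$

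Both integrals converge.

All three statements now hold with $C\gamma\eta_n$ in place of $\eta_{n+1}=\eta_n/2$. The constant $C$ does not depend on $n$, $d$, $a$ or $\gamma$. Fixing $\gamma\le1/(2C)$ completes the induction. ∎

**Proof of Theorem 1:** Let $c_n$ be the cost of one sample of $V_n$, in units of $d$ operations. Then $c_0\le C$, and

$$c_{n+1}\le\sum_{j=0}^{n-1}2\cdot2^{26(j+1)}(c_{n-j}+c_{n-j-1})+Cd\,(n+1)\,2^{26(n+1)} .$$

The factor $d$ appears only in the last term, because the leaves call only $V_0$. By induction, $c_n\le Cd\,2^{29n}$.

For each $j\le n$, average $4^n$ independent samples of $V_j$, and add these averages. By (a) and (b), the result is within $\eta_n+2\eta_0/2^n=3\eta_n$ of $Y$ in $L^2$. The cost is at most $Cd^2\,2^{31n}$.

Now undo the cutoff and the rescaling. At an original time of at least $\epsilon$, the total error is at most

$$\sqrt S\,e^S\big(C\sqrt{a/\epsilon}+3K2^{-n}\big).$$

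Choose $a=\epsilon^3/(CSe^{2S})$ to make the first term at most $\epsilon/2$. Then choose the least $n$ that does the same for the second. Since $S=R^2/\gamma^2$, we have $2^n\le(e^{R^2}d/\epsilon)^C$. ∎

## 6 Playing the game

### 6.1 General losses

Call $L:\mathbb R^d\to[0,1]$ *$\Lambda$-tame*, where $\Lambda\ge1$, if it has the following property. For every $\alpha\in(0,1)$ there are $(\Lambda/\alpha)$-Lipschitz functions $0\le L^-\le L\le L^+\le1$ with $\mathbf E(L^+-L^-)(G)\le\alpha$. Every $\Lambda$-Lipschitz loss with values in $[0,1]$ is $\Lambda$-tame. An evaluation of $L^+$, or a projection onto $U$, counts as one operation.

**Theorem 5** *Let $L$ be $\Lambda$-tame, let $\epsilon,\beta\in(0,1)$, and suppose $T\ge(e^{R^2}d\Lambda/\epsilon)^C$. There is a randomized shepherd that uses at most $mT^C\log(2m/\beta)$ operations. Against any adversary, its final loss is at most $\Phi+\epsilon$ with probability at least $1-\beta$.*

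The shepherd uses the local slope of a mollified solution of the differential equation. We need only a rough comparison between that solution and the recursion. For $T\ge dR^2$, the second form of (3) shows that $\mathcal B$ does not increase distances in the supremum norm.

**Lemma 6** *Let $L:\mathbb R^d\to[0,1]$ be $\Lambda$-Lipschitz, let $\psi$ solve (5) with $f=-\|\nabla\psi\|$, and let $T\ge dR^2$. Put $b=\Delta^{2/5}$ and $\varphi_t=P_b\psi_{t\Delta}$. Then*

$$\sup|\varphi_0-L|+\sup|\varphi_T-\psi_1|+\sum_{t=0}^{T-1}\sup|\varphi_{t+1}-\mathcal B\varphi_t|\le(e^{R^2}d\Lambda)^C\Delta^{1/10}.$$

*The same holds when the norm is replaced by zero.*

**Proof:** Let $\Pi$ denote any quantity bounded by $(e^{R^2}d\Lambda)^C$, and put $Z=\nabla\psi$. By (5) and (8),

$$\sup|Z_r|\le\Lambda+R\int_0^rh^{-1/2}\sup|Z_{r-h}|\,dh .$$

The right side is bounded in $r$, since $\sqrt r\,|Z_r|$ is bounded. Multiplying by $e^{-4\pi R^2r}$ and taking suprema gives $|Z|\le2\Lambda e^{4\pi R^2}$. So the first two terms in the lemma are at most $\Pi\sqrt b$. Applying (8) to each term of the equation for $Z$ also gives $\operatorname{osc}_\tau Z_r\le\Pi(\tau/r)^{1/4}$.

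Equation (5) implies

$$\varphi_{t+1}=P_\Delta\varphi_t-\int_0^\Delta P_{b+\Delta-h}\|Z_{t\Delta+h}\|\,dh .$$

Move $P_{b+\Delta-h}$ inside the norm. By the oscillation bound, the total error over all $t$ is at most $\Pi\int_0^1(b/r)^{1/4}dr\le\Pi b^{1/4}$. Since $|\psi_{t\Delta+h}-P_h\psi_{t\Delta}|\le\Pi\Delta$, the vector now inside the norm is within $\Pi\Delta/\sqrt b$ of $\nabla P_\Delta\varphi_t$.

The second derivatives of $\varphi_t$ are at most $\Pi/\sqrt b$, and the third at most $\Pi/b$. A uniformly chosen $z_j$ has the same mean and covariance as $G$. Taylor's theorem therefore gives $|\bar\varphi_t-P_\Delta\varphi_t|\le\Pi\Delta^{3/2}/b$. It also shows that the slope $\varphi_t'$ and the vector $\nabla P_\Delta\varphi_t$ are both within $\Pi\sqrt{\Delta/b}$ of $\nabla\varphi_t$.

Summing over the $T$ rounds, the total error is at most $\Pi(b^{1/4}+\sqrt\Delta/b)\le\Pi\Delta^{1/10}$. ∎

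**Proof of Theorem 5:** Take $\alpha=\epsilon^2e^{-R^2}/32$ and let $\Phi^\pm=\mathcal B^TL^\pm(0)$. By the assumption on $T$, the bound of Lemma 6 is at most $\alpha$ for every $(2\Lambda/\alpha)$-Lipschitz loss.

By (3) and the Cauchy–Schwarz inequality,

$$(\mathcal Bg-\mathcal B\tilde g)^2\le(1+\Delta R^2)\,\overline{(g-\tilde g)^2}.$$

Iterating, $(\Phi^+-\Phi^-)^2$ is at most $e^{R^2}$ times the mean of $L^+-L^-$ after $T$ uniform steps. Lemma 6 with the zero norm bounds that mean by $2\alpha$. As $\Phi^-\le\Phi$, we obtain $\Phi^+\le\Phi+\epsilon/4$.

Let $\varphi_t$ be the functions of Lemma 6 for $L^+$. Their values are Gaussian averages of values of $\psi$. By Theorem 1, averaging, and taking a median, each can be estimated to within $\alpha/T$ with failure probability at most $\beta/(mT(d+1))$. One estimate takes $T^C\log(2m/\beta)$ operations.

When $t+1$ rounds remain, the shepherd estimates $\varphi_t$ at the $d+1$ locations that each sheep can reach. It announces minus the slope of these estimates. With probability at least $1-\beta$, all estimates made during the game are accurate. In that case (2) and (3) show that the new average of $\varphi_t$ is at most the old average of $\mathcal B\varphi_t$ plus $2\alpha/T$.

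Summing over the rounds and using Lemma 6, the final average of $L^+$ is at most $\varphi_T(0)+3\alpha$. Lemma 6 also gives $\varphi_T(0)\le\Phi^++\alpha$. The loss is thus at most $\Phi+\epsilon/4+4\alpha\le\Phi+\epsilon$. ∎

### 6.2 Boosting with $k$ labels

In the $k$-label game, $d=k-1$ and the labels are the vertices of a regular simplex of unit vectors. Each weak hypothesis moves an example by the label it predicts. For the given weights, these moves $\zeta_i$ satisfy $\sum_iw_i\cdot\zeta_i\ge\delta\sum_i|w_i|$. The loss is 1 unless the correct label receives strictly the most votes. For $k=3$ this is the game treated numerically in [4].

**Corollary 7** *Let $\epsilon,\beta\in(0,1)$, and suppose $k\delta^2T\le6\ln(k/\epsilon)$ and $T\ge(k/\epsilon)^C$. There is a randomized booster whose training error after $T$ rounds is at most $\Phi+\epsilon$ with probability at least $1-\beta$. Besides the calls to the weak learner, it uses at most $mT^C\log(2m/\beta)$ elementary operations and random draws.*

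**Proof:** In the coordinates of Section 2.1, $\|w\|=\delta\sqrt{dT}\,|w|$. So we can choose $R$ with $e^{R^2}\le(k/\epsilon)^6$, and $U$ is a Euclidean ball.

Permutations of the labels are isometries, so we may take the correct label of every example to be $z_0$. The loss is then the indicator of $g\ge0$, where

$$g(x)=\max_{j\ge1}\ \frac{x\cdot(z_j-z_0)}{|z_j-z_0|}.$$

The function $g$ is 1-Lipschitz, and $\Pr[|g(G)|\le t]\le dt$. Composing $g$ with ramps of width $\alpha/d$ shows that the loss is $d$-tame, with an explicit $L^+$. Theorem 5 applies. ∎

For $\delta\le1/d$, the first condition of the corollary excludes only games in which $\Phi<\epsilon$. To see this, use in (3) the constant drift towards $z_0$. It has $p_0=(1+\delta d)/k$ and $p_j=(1-\delta)/k$ for $j\ge1$. Chernoff's bound then gives

$$\Phi\le k\big(1-(\sqrt{p_0}-\sqrt{p_1})^2\big)^T\le ke^{-k\delta^2T/6}.$$

## 7 The dependence on the drift

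For $1\le p\le2$, the Euclidean Lipschitz constant of the nonlinearity in (1) is $\delta d^{1/p-1/2}$. We show that an exponential dependence on its square cannot be avoided.

**Theorem 8** *Let $1\le p\le2$ and suppose $\lambda=\min(\delta d^{1/p-1/2},\sqrt d)\ge4$. Consider a randomized algorithm that, for every measurable $L:\mathbb R^d\to\{0,1\}$, estimates the solution $\psi_1(0)$ of (1) to within $1/3$ with probability at least $2/3$. In the worst case it makes at least $\frac13e^{\lambda^2/200}$ evaluations of $L$.*

**Proof:** The loss $L\equiv1$ gives $\psi_1(0)=1$. For $\theta\in\{\pm d^{-1/2}\}^d$, let $L_\theta$ equal 0 on

$$E_\theta=\{x:\ |x|\le5\sqrt d,\ \ \theta\cdot x\ge\lambda/2\}$$

and 1 elsewhere.

Put $u=\lambda\theta$. By Hölder's inequality, $|u\cdot z|\le\delta\|z\|_p$ for all $z$. By (5) and Fubini's theorem,

$$\psi_1(0)-P_1L_\theta(u)=-\int_0^1P_{1-r}\big[\delta\|\nabla\psi_r\|_p+u\cdot\nabla\psi_r\big]\big((1-r)u\big)\,dr\le0 .$$

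So the loss $L_\theta$ gives

$$\psi_1(0)\le\Pr[|G|>4\sqrt d]+\Pr[\theta\cdot G<-\lambda/2]\le\tfrac1{16}+e^{-2}<\tfrac14 .$$

Choose $\theta$ uniformly at random. By Hoeffding's inequality, any fixed point lies in $E_\theta$ with probability at most $e^{-\lambda^2/200}$. A run with $N$ evaluations therefore distinguishes $L_\theta$ from $L\equiv1$ with probability at most $Ne^{-\lambda^2/200}$. This probability must be at least $1/3$. ∎

Now fix $\delta>0$ and $p$. If $p\ge2$, then $\|z\|_p\le|z|$, and Theorem 1 solves (1) with a number of evaluations polynomial in $d$ and $1/\epsilon$. If $p<2$, Theorem 8 shows that $\exp(\Omega(d^{2/p-1}))$ evaluations are needed even for constant accuracy.
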